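# The Price of Going Critic-Free: A Square-Root Threshold for Signal Dilution

Claude

*Autonomous unpublished manuscript*

## Abstract

In a long agent episode, few turns affect the return, and the rest add noise to trajectory-level policy gradients. Existing analyses measure this signal dilution for particular estimators. We determine its cost for the best possible algorithm. Consider episodes of $T$ turns, of which $C$ are critical, at unknown and history-dependent positions. Estimating the gradient to small error $\varepsilon$ takes $\Theta(C/\varepsilon^2)$ rollouts with a perfect critic and $\Theta(T/\varepsilon^2)$ from independent episodes. A learner that can branch from stored states but has no critic needs $\widetilde\Theta(\min\{T,C^2\}/\varepsilon^2)$. Hence there is a threshold at decision density $\rho=C/T=T^{-1/2}$. Above it, no tree search and no critic learned from the same rollouts improves on REINFORCE by more than a constant factor in the worst case. Below it, a random walk on intervals of the trajectory attains the optimal rate up to logarithms. The same critic-free rates govern training with a concave objective, and the estimator adapts to approximately routine turns.

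## 1 Introduction

An agent trained from a terminal reward must work out which of its actions mattered. Pernot and Retault (2026) proposed that the difficulty is governed by the *decision density* $\rho$, the fraction of turns that affect the return. They compared a trajectory-level estimator, such as GRPO (Shao et al., 2024), with a turn-level estimator that has a perfect critic. Under non-degeneracy assumptions, the ratio of their signal-to-noise ratios is $\Theta(\rho^{-1/2})$. This corresponds to a factor $1/\rho$ in rollouts. They left open how to suppress routine-turn noise without a critic, and how to treat turns that are only approximately routine.

A comparison of two estimators cannot say whether a critic is needed. A coding agent's sandbox can be saved and restored, so a learner can branch from intermediate states, look for the important turns, and ignore the others. It can also fit its own critic. Both remedies consume rollouts, and the question is whether they save more than they consume.

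We answer this question in the minimax sense. The table gives the number of rollouts needed for small gradient error $\varepsilon$. The tilde hides logarithms of $T/\varepsilon$.

| Learner | Rollouts | Relative to a perfect critic |
|---|---|---|
| Perfect critic | $\Theta(C/\varepsilon^2)$ | $1$ |
| Independent episodes | $\Theta(T/\varepsilon^2)$ | $1/\rho$ |
| Adaptive branching, no critic | $\widetilde\Theta(\min\{T,C^2\}/\varepsilon^2)$ | $\min\{1/\rho,\ C\}$ |

When $\rho\ge T^{-1/2}$, the penalty found by Pernot and Retault applies to every critic-free algorithm. When $\rho<T^{-1/2}$, the optimal penalty is set by the number of decisions rather than by their density.

**Contributions.** We (i) prove a lower bound for all adaptive branching algorithms, with no logarithmic loss; (ii) construct an estimator that matches it up to logarithms, with no assumption on the positions, sizes or interactions of the decisions; (iii) obtain the same rates for training; (iv) extend the upper bound to approximately routine turns; and (v) show that unbiased estimators cannot escape dilution at any density.

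## 2 Preliminaries

### 2.1 Environment model

A *task* consists of a finite MDP with horizon $T$ and a policy family $\pi_\theta$. The initial state $s_0$ is fixed, and $s_t$ records the whole history. The terminal reward $R\in[0,1]$ has a law that depends on $s_T$.

The policy is differentiable in $\theta\in\mathbb R^d$, with support independent of $\theta$. The dimension $d$ is unrestricted. The scores $u_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ satisfy $\mathbb E[u_t\mid s_t]=0$, and we assume $\|u_t\|\le1$. Put
$$J(\theta)=\mathbb E R,\qquad V(s)=\mathbb E[R\mid s],\qquad D_t=V(s_{t+1})-V(s_t),\qquad \sigma_t^2=\mathbb E[D_t^2\mid s_t].$$
The values $V(s_t)$ form a martingale, and
$$g:=\nabla J(\theta)=\mathbb E\Big[R\sum_tu_t\Big]=\sum_t\mathbb E[D_tu_t].$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Critical turns and decision density

**Definition 2.1 (Decision count).** Turn $t$ is *critical* if $\sigma_t>0$. The *decision count* is the expected number of critical turns, and the *decision density* is this count divided by $T$. The *soft decision count* at resolution $\lambda>0$ is
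$$C_\lambda=1+\mathbb E\sum_t\min\{1,\sigma_t/\lambda\}.$$

A task with decision count at most $C$ has $C_\lambda\le1+C$ for all $\lambda$. With deterministic transitions, every turn that is routine in the sense of Pernot and Retault has $\sigma_t=0$. With random transitions, our definition also counts turns at which the environment's reply moves the value.

### 2.3 Learners and minimax error

A learner knows $T$, the policy family and $\theta$. It makes at most $n$ adaptively chosen rollouts and observes their states, actions and rewards. We consider three kinds.

- An **independent** learner starts every rollout at $s_0$ and follows a policy in the family.
- A **branching** learner may start at any state it has visited and follow any policy. A rollout from a terminal state redraws the reward.
- A **perfect-critic** learner is a branching learner that is also given $Q^{\pi_\theta}$.

Computation is free, so the first two kinds may fit critics to their own data. Let $\varepsilon_{\rm ind}$, $\varepsilon_{\rm br}$ and $\varepsilon_{\rm crit}$ be the corresponding minimax errors. Each is the infimum of those $\varepsilon$ for which some learner achieves $\|\hat g-g\|\le\varepsilon$ with probability at least $0.9$ on every task with horizon $T$ and decision count at most $C$.

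## 3 The Price of Going Critic-Free

### 3.1 Minimax Scaling

**Theorem 3.1 (Gradient estimation).** Let $2\le C\le T$.

1. For all $n\ge1$, $\ \varepsilon_{\rm crit}\asymp\sqrt{C/n}$.
2. For $n\ge T^2$, $\ \varepsilon_{\rm ind}\asymp\sqrt{T/n}$.
3. For $n\ge\min\{T,C^2\}^2$,
$$\sqrt{\frac{\min\{T,C^2\}}n}\ \lesssim\ \varepsilon_{\rm br}\ \lesssim\ \sqrt{\frac{\min\{T,\ C^2\log^6(2nT)\}}n}.$$

The upper bounds hold for all $n\ge1$ and use only on-policy rollouts.

**Theorem 3.2 (Training).** Consider tasks in which $\theta$ ranges over the unit ball, $J$ is concave, and the bounds on the scores and the decision count hold at every $\theta$. Let the learner output $\hat\theta$, and measure error by $\max J-J(\hat\theta)$. Then parts 2 and 3 of Theorem 3.1 hold unchanged, as does the upper bound in part 1.

The lower bounds are proved in Appendix A and the upper bounds in Appendix C.

**Interpretation.** The worst-case price of going critic-free is $\min\{1/\rho,\rho T\}$, up to logarithms. At a fixed horizon it is not monotone in the density. It peaks at $\sqrt T$, when $\rho=T^{-1/2}$.

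### 3.2 Unavoidable Dilution

The lower bound uses a variant of the Diluted Doors environment of Pernot and Retault, in which the position of each door is hidden and depends on the history.

**Environment design.** An episode has $B$ blocks. Block $b$ consists of a *label* turn with $N$ actions, followed by $L$ turns with actions $a_{b,1},\dots,a_{b,L}\in\{\pm1\}$. Any remaining turns have one action. A transition appends the action to the history. The policy chooses labels uniformly, and
$$\pi_\theta(a_{b,j}=a)=\tfrac12(1+a\theta_{b,j}/2),\qquad \|\theta\|\le1,\qquad d=BL.$$
Its scores have norm at most $1$.

A *room* of layer $b$ is a history ending with the label of block $b$. Each room $v$ has a fixed hidden *type* $(j_v,z_v)\in\{1,\dots,L\}\times\{\pm1\}$, which gives the position of its door and the correct action there. An episode through rooms $v_1,\dots,v_B$ has a Bernoulli reward with mean
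$$\frac12+\frac1{4B}\sum_{b=1}^Bz_{v_b}\,a_{b,j_{v_b}}.$$
For $\vartheta\in[-\frac12,\frac12]^d$, the distribution of types in layer $b$ is $\nu_b(j,z)=(1+z\vartheta_{b,j})/(2L)$.

Call a room *crowded* if, for every $a\in\{\pm1\}^L$, at least $B^2$ of the learner's rollouts cross it with an action vector other than $a$.

**Proposition 3.3 (Information bound).** Draw the types independently from the distributions $\nu_b$. For any branching learner, let $S$ be the gradient in $\vartheta$ of the log-likelihood of its $n$ rewards, given its internal randomness. Then
$$\mathbb E\|S\|^2\lesssim\frac n{BL}+\mathbb E\,\#\{\text{crowded rooms}\},\qquad \#\{\text{crowded rooms}\}\le\frac{2n}{B^2}.$$

Proof in Appendix A.1.

**Sketch.** A door moves the value by $\delta\asymp1/B$. Locating it requires comparing different ways through its room, at a cost of order $\delta^{-2}$ rollouts. Every rollout crosses $B$ rooms, yet a tree of $n$ rollouts supports only $O(n\delta^2)$ such comparisons in total. Each located door samples one of $B$ terms of size $\delta$, and so gives a gradient estimate of variance about $(B\delta)^2$. The product of cost and variance is $B^2$.

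### 3.3 An Optimal Critic-Free Estimator

Bisection is the natural way to find a change in value, but it does not by itself estimate the gradient. Changes may cancel within an interval, their sizes are unknown, and the changes that are found form a biased sample. We use a reversible random walk, whose visit frequencies supply the correct weights.

Pad $T$ to a power of two, at least $2$. Fix a power of two $\lambda\le\frac12$ and put $\ell=\log_2(2T/\lambda)$. For $I=[l,r)$ write $D_I=V(s_r)-V(s_l)$. Write $I_1,I_2$ for the left and right halves of $I$, and $s_{\rm mid}$ for the state between them.

**The graph.** There are two kinds of node:

- $(I,s_r)$, for each dyadic interval $I=[l,r)\subseteq[0,T)$ and each reachable state $s_r$;
- $\langle s_t\rangle$, for each reachable state with $t<T$.

The *mass* $m(x)$ of a node is the on-policy probability of its state. The total mass is at most $3T$.

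If $|I|\ge2$, the node $(I,s_r)$ has children $(I_1,s_{\rm mid})$ and $(I_2,s_r)$. The edges to them carry the differences $D_{I_1}$ and $D_{I_2}$. The *unit node* $([t,t+1),s_{t+1})$ has the single child $\langle s_t\rangle$, and that edge carries $D_t$. We write $e^+$, $e^-$ and $D_e$ for the parent, child and difference of an edge $e$.

Nodes with $I=[0,T)$ are *top nodes*. Every other node $z$ satisfies
$$\sum_{e:\,e^-=z}m(e^+)=m(z).\tag{1}$$
At most one rollout is needed to sample a parent of $z$ in proportion to its mass.

**Lemma 3.4 (A coin for the squared difference).** Let $\eta=4^{-k}$ be the largest power of four not exceeding $\lambda^2/T$. For each edge $e$, using $O(\ell^2)$ rollouts in expectation, one can flip a coin whose heads probability $w_e$ satisfies
$$\max\{\eta,\ D_e^2/32\}\le w_e\le2\eta+6D_e^2.$$

*Proof.* Choose level $j\in\{1,\dots,k\}$ with probability $4^{-j}$, and return tails with the remaining probability. At level $k$, return heads. At a level $j<k$, average $\lceil8\cdot4^j\ln(2/\eta)\rceil$ independent differences of rewards from the two states that define $D_e$. Return heads if the average has absolute value at least $2^{-j}$. The expected cost is $O(k^2)=O(\ell^2)$.

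By Hoeffding's inequality, the average is at distance less than $2^{-j-1}$ from $D_e$, except with probability $\eta$. The levels $j<k$ with $2^{-j}\ge2|D_e|$ therefore contribute at most $\eta$ to $w_e$. Those with $2^{-j}<2|D_e|$ contribute at most $6D_e^2$. Level $k$ contributes $\eta$.

If $D_e\ne0$, take $j\ge1$ with $|D_e|/4<2^{-j}\le|D_e|/2$. If $j<k$, that level contributes at least $4^{-j}/2\ge D_e^2/32$. Otherwise $\eta\ge D_e^2/16$. ∎

**Basic moves.** At each step, each of the three directions (parent, first child, second child) is chosen with probability $1/8$. A parent is sampled in proportion to its mass. The walk flips the coin of the chosen edge and crosses on heads. It stays put if the chosen child does not exist. By (1), mass times transition probability is the same in both directions of $e$, namely
$$c_e=m(e^+)w_e/8\ \ge\ m(e^+)D_e^2/256.\tag{2}$$

**Probes.** A *family* $F$ is the set of nodes $(I,s_r)$ that share an interval $I$ with $|I|\ge2$ and a midpoint state $s_{\rm mid}$. Let $p(y)=m(y)/m(F)$. One rollout from $s_{\rm mid}$ samples from $p$.

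A *probe* from $y\in F$ with parameter $\gamma\le\frac12$ first attempts, with probability $1/8$, to cross to the right child of $y$. If it does not cross, it returns $y$. If it crosses, it continues with basic moves. At each of these steps it *stalls* with probability $\gamma$, as a fourth alternative to the three directions, and it stays put with the remaining probability. It ends when it stalls or reaches a node $y'\in F$, which it then returns.

**Refreshes.** To *refresh* at $y\in F$, draw $\gamma$ uniformly from $\Gamma=\{\frac12,\frac14,\dots,\lambda^2\}$ and probe from $y$. If the probe returns a node, move there. If it stalls, repeat the following trial:

1. Draw $y'\sim p$ and probe from $y'$.
2. If this probe stalls, move to $y'$ and finish.
3. Otherwise, with probability $\gamma$, stay at $y$ and finish.

**The estimator.** An *excursion* $X_0,X_1,\dots$ starts at the top node of a fresh episode. At each step it chooses among the following alternatives, and otherwise stays put:

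- each of the three basic directions, with probability $1/8$;
- a refresh, with probability $1/8$, if the node belongs to a family;
- termination, with probability $\lambda^2$.

Choosing the parent direction at a top node also ends the excursion.

Whenever $X_k$ is a unit node $([t,t+1),s_{t+1})$, let $\hat f_k=(R'-R'')u_t$, where $R'$ and $R''$ are rewards of fresh rollouts from $s_{t+1}$ and $s_t$. At other nodes let $\hat f_k=0$. The output is
$$Y=\frac18\sum_k\hat f_k.$$

**Proposition 3.5 (One excursion).** On every task, an excursion uses $O(\ell^4C_\lambda)$ rollouts in expectation. Its output decomposes as $Y=g+\xi+\zeta$, where
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\lesssim\ell^2C_\lambda,\qquad \mathbb E\|\zeta\|\lesssim\ell^2\lambda C_\lambda.$$

Proof in Appendix B.

**Sketch.** The walk rarely enters an interval with no critical turn, which bounds its cost. Its variance is bounded by the energy of any flow that carries the terms $D_tu_t$ to the top nodes. Let $U_I$ be the sum of the critical scores in $I$, and send the flow $D_IU_I$ through $I$. Conductances are of order $D_I^2$, so the unknown effect sizes cancel. The energy is then of order $\sum_I\mathbb E\|U_I\|^2\lesssim C\log T$. This flow fails to be conserved by the mean-zero term $D_{I_2}U_{I_1}$, which the refresh absorbs. The probes ensure that time is spent on refreshes only where critical turns are likely.

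### 3.4 Approximately Routine Regime

**Corollary 3.6 (Adaptation).** Let $\lambda$ be the largest power of two not exceeding $1/(2\sqrt n)$. Run excursions until the budget of $n$ rollouts is spent, and average the completed ones. Output $0$ if there are none. On every task, with probability at least $0.9$,
$$\|\hat g-g\|\lesssim\frac{C_\lambda\log^3(2nT)}{\sqrt n}.$$

Proof in Appendix C.

**Interpretation.** No turn has to be exactly routine, and the learner need not know $C_\lambda$. A turn whose effect is below the statistical resolution counts as a fraction of a decision, of order $\sigma_t\sqrt n$.

### 3.5 Unbiased Estimators

The term $\zeta$ in Proposition 3.5 allows a small bias. Some bias is necessary.

**Proposition 3.7.** Suppose a branching learner with $n$ rollouts is unbiased on every task with horizon $T$ and decision count at most $1$. Then its mean squared error is at least $T/(16n)$ on one of these tasks.

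*Proof.* Take $T$ binary turns with $\pi_\theta(a_t=a)=\frac12(1+a\theta_t/2)$, at $\theta=0$. Fix a turn $i$ and let the reward be Bernoulli with mean $\frac12+\vartheta a_i$. Then $g_i=\vartheta/2$. At $\vartheta=0$, each rollout has Fisher information $4$, however it is chosen. The Cramér–Rao inequality gives $\mathbb E\hat g_i^2\ge1/(16n)$. The task at $\vartheta=0$ is the same for every $i$, so these bounds add. ∎

## 4 Related Work

**Critics and trajectory-level optimization.** Decision density, Diluted Doors and the proposal to mask routine scores are due to Pernot and Retault (2026). The $O(T)$ variance bound for REINFORCE (Williams, 1992) is standard. Wei et al. (2026) use it in an empirical study of when critics pay off. Paczolay et al. (2026) prove lower bounds on the accuracy dependence of policy optimization in a black-box model. Our bounds concern the dependence on $T$ and $C$, and apply to learners that see and choose trajectories.

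**Branching rollouts.** Estimating values by restarting from intermediate states underlies the vine estimator (Schulman et al., 2015) and VinePPO (Kazemnejad et al., 2024). He et al. (2026) analyze the variance reduction from sibling baselines at a given branch point. Khomich et al. (2026) optimize the allocation of rollouts among candidate branches. Luo et al. (2024) use bisection to find the first error in a solution. Closest to our question, Samanta et al. (2026) show that an oracle identifying improvable states saves samples over random resets, with a lower bound for the random-reset sampler. We charge for finding the relevant states, and our lower bound covers every reset rule.

**Techniques.** Backtracking walks appear in sampling (Sinclair and Jerrum, 1989), noisy search (Feige et al., 1994) and verifier-guided decoding (Rohatgi et al., 2025). The random level in Lemma 3.4 follows the idea of randomized multilevel estimation (Rhee and Glynn, 2015). The variance analysis uses the martingale decomposition of Kipnis and Varadhan (1986) and the method of flows (Lyons and Peres, 2016). The integration by parts in Appendix A.2 is the one behind the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai et al., 2023).

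## 5 Discussion

The perfect-critic upper bound uses the critic only to tell which turns are critical. The gap between $C$ and $\min\{T,C^2\}$ is therefore the cost of locating decisions. Once there are more than $\sqrt T$ of them, locating them by experiment costs, in the worst case, as much as tolerating the noise. Any further gain must come from additional structure, such as a pretrained model that recognizes decisions from their context.

The results have four limitations. First, they are worst-case. The hard tasks have a large set of labels and a dimension that grows with $\min\{T,C^2\}$, or with $T$ for independent learners. Their lower bounds require the stated sample sizes. Second, a logarithmic gap remains below the threshold, and we have not tested the estimator empirically. Third, cost is measured in rollouts, with no discount for a shared prefix. Fourth, Theorem 3.2 assumes concavity, although the estimation results do not.

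## 6 Conclusion

Decision density gives the exact worst-case cost of going critic-free when episodes are independent, and also under arbitrary branching when $\rho\ge T^{-1/2}$. At lower densities, branching reduces that cost to the number of decisions, up to logarithms, and no algorithm reduces it further.

## References

- Cai, T. T., Wang, Y., and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- He, B., Chen, Y., Zhang, X., and Liu, X. (2026). Branching Policy Optimization. arXiv:2607.14171.
- Kazemnejad, A., et al. (2024). VinePPO. arXiv:2410.01679.
- Khomich, N., Hermansson, L., and Hakimi, I. (2026). EPIG-Tree. arXiv:2609.20004.
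- Kipnis, C., and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
- Luo, L., et al. (2024). Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592.
- Lyons, R., and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.
- Paczolay, G., et al. (2026). Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.
- Pernot, Y., and Retault, V. (2026). Drowning in routine: Signal dilution in multi-turn agent training. arXiv:2606.22164.
- Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Rohatgi, D., et al. (2025). Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
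- Samanta, A., et al. (2026). Credit assignment with resets in language model reasoning. arXiv:2605.25507.
- Schulman, J., et al. (2015). Trust region policy optimization. *ICML.*
- Shao, Z., et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Sinclair, A., and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* 82.
- Wei, J., Pu, G., Fan, J., Xue, Y., and Li, Y. (2026). To critic or not to critic. arXiv:2611.32013.
- Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.* 8.

## Appendix A. Lower bounds

### A.1 Proof of Proposition 3.3

Condition on the learner's internal randomness, including the randomness used to sample actions. Each rollout is then a complete action sequence determined by the earlier rewards, and it returns one bit. Put $M=B^2$.

**Counting crowded rooms.** The rooms form a forest under extension of histories. Let $n_v$ be the number of rollouts through $v$. If $v$ is crowded, then $n_v\ge M$, and $n_v-n_{v'}\ge M$ for every child $v'$.

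We claim that if the subtree at $v$ contains a crowded room, it contains at most $2n_v/M-1$ of them. Argue by induction. If $v$ is not crowded, sum the bounds for its children. If $v$ is crowded, suppose $k$ child subtrees contain crowded rooms. The count is at most

- $1$, if $k=0$;
- $2(n_v-M)/M$, if $k=1$;
- $2n_v/M-k+1$, if $k\ge2$.

Each is at most $2n_v/M-1$. Summing over the first layer gives the bound $2n/M$.

**Revealing extra information.** Fix a layer $b$. For the analysis, reveal all types in the other layers at the start. Take each room $v$ of layer $b$ through three stages.

1. Stage 1 consists of the first $2M$ rollouts through $v$. At its end, let $a^*$ be a most frequent action vector among them, and reveal the bit $z_va^*_{j_v}$.
2. Stage 2 lasts until $M$ further rollouts have crossed $v$ with vectors other than $a^*$.
3. In stage 3, the type of $v$ is revealed.

A room that reaches stage 3 is crowded. Indeed, $M$ rollouts avoid $a^*$, and any other vector is used by at most $M$ of the first $2M$ rollouts.

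Each reward or revelation involves one room of layer $b$, determined by the past. The types in this layer therefore remain independent under the posterior, and each observation updates only one of them.

Let $\mu_v$ be the posterior mean of $\nabla\log\nu_b(j_v,z_v)$, where the gradient is in $\vartheta_{b,\cdot}$. Then $\|\mu_v\|\le2$. The $\mu_v$ are martingales that start at zero and never change at the same time, so they are orthogonal. The block $S_b$ of $S$ is the conditional expectation of $\sum_v\nabla\log\nu_b(j_v,z_v)$ given the rewards alone. By Jensen's inequality, at the final time,
$$\mathbb E\|S_b\|^2\le\sum_v\mathbb E\|\mu_v\|^2.\tag{3}$$

**One room.** Write $\nu=\nu_b$, and let $r$ be the density of the room's posterior with respect to $\nu$. Put $X=\nu(r^2)\ge1$. During stage 1, also put $W=\nu(r^2)\,\nu(1/r)\ge X$. Coordinate $j$ of $\mu_v$ is $(r(j,+)-r(j,-))/(2L)$. Since $\nu\ge1/(4L)$ pointwise,
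$$\|\mu_v\|^2\le2(X-1)/L.\tag{4}$$

Consider a rollout through $v$. Let $p_\tau$ be its reward law under type $\tau$, and let $\bar p$ be the posterior mixture of these laws. Their means lie in $[\frac14,\frac34]$ and differ by at most $1/(2B)$. Hence any two of them, $p$ and $p'$, satisfy
$$\sum_{y\in\{0,1\}}\frac{p(y)^2}{p'(y)}\le1+\frac4{3B^2}\le\alpha:=1+\frac2M.$$
The update is $r'(\tau)=r(\tau)p_\tau(y)/\bar p(y)$. Conditionally on the past,
$$\mathbb EX'=\sum_\tau\nu(\tau)r(\tau)^2\sum_y\frac{p_\tau(y)^2}{\bar p(y)}\le\alpha X,$$
$$\mathbb EW'=\sum_{\tau,\tau'}\nu(\tau)\nu(\tau')\frac{r(\tau)^2}{r(\tau')}\sum_y\frac{p_\tau(y)^2}{p_{\tau'}(y)}\le\alpha W.$$

The bit revealed after stage 1 splits the types into two sets $G$, each with $\nu(G)\ge\frac14$. By Cauchy–Schwarz, $\nu(r\mathbf 1_G)\,\nu(1/r)\ge1/16$. This revelation therefore gives
$$\mathbb EX'=\sum_G\frac{\nu(r^2\mathbf 1_G)}{\nu(r\mathbf 1_G)}\le16W.$$
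Afterwards, rollouts that use $a^*$ leave the posterior unchanged.

**A potential.** After $k$ rollouts of stage 1, set $\Phi_v=16\alpha^{3M-k}(W-1)$. After $k$ rollouts of stage 2 that avoid $a^*$, set $\Phi_v=\alpha^{M-k}X$. Freeze $\Phi_v$ in stage 3. The potential starts at zero, is nonnegative, and is at least $X-1$ before stage 3.

Its expected increase is at most $32e^6/M$ for a stage-1 rollout, at most $16e^2$ for a revealed bit, and at most zero otherwise. Layer $b$ has at most $n$ stage-1 rollouts and at most $n/(2M)$ revealed bits. Thus $\sum_v\mathbb E\Phi_v\lesssim n/M$. By (3) and (4),
$$\mathbb E\|S_b\|^2\lesssim\frac n{ML}+\mathbb E\,\#\{\text{crowded rooms in layer }b\}.$$
Summing over the $B$ layers finishes the proof. ∎

### A.2 Critic-free lower bounds in Theorems 3.1 and 3.2

**Making routine turns exact.** For each $b$, fix a list of $N$ types whose frequencies are within $1/N$ of $\nu_b$. At every history just before the label turn of block $b$, assign this list to the $N$ rooms by an independent uniform permutation.

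Under any $\pi_\theta$, the expected contribution of a future block is now independent of the history. The value therefore changes only at label turns and at doors. Every resulting task has decision count at most $2B$ and an affine objective
$$J(\theta)=\frac12+\frac{\vartheta\cdot\theta}{8d}+o(1)\qquad(N\to\infty).$$

A learner visits at most $nB$ rooms. Given the types of the rooms already visited, the law of the next type is within $O((n+L)/N)$ of $\nu_b$ in total variation, for large $N$. So the law of the transcript is within $o(1)$ of its law under independent types, uniformly over learners and $\vartheta$. We compute under independent types and let $N\to\infty$.

**From information to error.** Since $J$ is affine, a gradient estimate gives a point $\hat\theta=\hat g/\|\hat g\|$ (or $0$ if $\hat g=0$) with suboptimality at most $2\|\hat g-g\|$. It therefore suffices to treat training.

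Let $\mathcal I$ bound $\mathbb E\|S\|^2$ for all $\vartheta$. Draw $\vartheta$ uniformly from $[-\omega,\omega]^d$, where $\omega\le\frac12$. We have $\partial_i\mathbb E_\vartheta\hat\theta_i=\mathbb E_\vartheta[\hat\theta_iS_i]$. Integration by parts in each coordinate gives
$$\mathbb E[\vartheta\cdot\hat\theta]=\sum_i\mathbb E\Big[\frac{\omega^2-\vartheta_i^2}2\,\hat\theta_iS_i\Big]\le\frac{\omega^2}2\sqrt{\mathcal I}.$$

Suppose the suboptimality is at most $\varepsilon$ with probability at least $0.9$ on every task. On success, $\vartheta\cdot\hat\theta\ge\|\vartheta\|-8d\varepsilon-o(1)$. On failure, $\vartheta\cdot\hat\theta\ge-\|\vartheta\|$. Also $\mathbb E\|\vartheta\|\ge\mathbb E\|\vartheta\|_1/\sqrt d=\omega\sqrt d/2$. Hence
$$0.4\,\omega\sqrt d-8d\varepsilon\le\omega^2\sqrt{\mathcal I}/2.$$
Taking $\omega=\min\{\frac12,\ 0.4\sqrt{d/\mathcal I}\}$ yields
$$\varepsilon\gtrsim\min\{d^{-1/2},\ \mathcal I^{-1/2}\}.\tag{5}$$

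**Branching learners.** Take $L=B=\lfloor\min\{C/2,\sqrt{T/2}\}\rfloor$. Then $B(L+1)\le T$, $2B\le C$ and $B^2\asymp\min\{T,C^2\}$. Proposition 3.3 allows $\mathcal I\asymp n/B^2$. For $n\ge B^4$, (5) gives $\varepsilon\gtrsim B/\sqrt n$.

**Independent learners.** Take $B=1$ and $L=T-1$. A crowded room requires a repeated label, so the expected number of crowded rooms is at most $n^2/N$. We may therefore take $\mathcal I\asymp n/T$. For $n\ge T^2$, (5) gives $\varepsilon\gtrsim\sqrt{T/n}$. ∎

### A.3 Perfect-critic lower bound

Let the first transition draw an observed sign $z$ with mean $\vartheta$. Follow it with $k$ binary turns, where $k$ is the largest odd integer at most $C-1$. These turns use the policy of Section 3.2 with one shared parameter, at $\theta=0$. Let $R=\mathbf 1\{z\sum_ia_i>0\}$.

The function $Q^{\pi_0}$ does not depend on $\vartheta$, whereas $g=\vartheta\,\mathbb E|\sum_ia_i|/4$ has magnitude $\asymp|\vartheta|\sqrt C$. Each rollout gives at most one draw of $z$. For $\vartheta=\pm1/(4\sqrt n)$, Pinsker's inequality bounds the total variation distance between the transcripts by $1/2$. No learner can identify the sign with probability $0.9$ in both cases. Thus $\varepsilon_{\rm crit}\gtrsim\sqrt{C/n}$. ∎

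## Appendix B. Analysis of the walk

### B.1 Probes and refreshes

Fix a family $F$ and $\gamma\in\Gamma$. In this subsection, divide all masses and conductances by $m(F)$. Let $Z_F$ consist of the right children of members of $F$ and all their descendants. All neighbors of nodes in $Z_F$ lie in $Z_F\cup F$.

For $y\in F$, let $y^\circ$ be its right child and $D_y$ the difference on the edge between them. Let $q_y$ be the probability of crossing that edge in one step, which is the same in both directions. Let $\kappa(y)$ be the probability that a probe from $y$ stalls. Let $H(z)$ be the probability that a probe currently at $z\in Z_F$ reaches $F$, and set $H=1$ on $F$. Define
$$A=A(\gamma)=\sum_{z\in Z_F}m(z)H(z)>0.$$

Let $G(z,z')$ be the expected number of steps that a probe at $z$ spends at $z'$. By reversibility, $m(z)G(z,z')$ is symmetric. This has two consequences.

- The quantity $K(y,y')=p(y)q_yG(y^\circ,y'^\circ)q_{y'}$ is symmetric. It equals $p(y)$ times the probability that a probe from $y$ enters $Z_F$ and returns $y'$.
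- A probe from $y\sim p$ spends expected time $\sum_yp(y)q_yG(y^\circ,z)=m(z)H(z)$ at $z$. Its expected time in $Z_F$ is therefore $A$.

Each step in $Z_F$ stalls with probability $\gamma$. So a probe from $y$ spends expected time $\kappa(y)/\gamma$ there, and
$$\sum_yp(y)\kappa(y)=\gamma A.\tag{6}$$

After a stall, the expected number of trials in a refresh is $N_{\rm tr}=[1-(1-\gamma)(1-\gamma A)]^{-1}$. It satisfies
$$\frac1{\gamma(1+A)}\le N_{\rm tr}\le\frac1{\gamma\max\{1,A\}}.\tag{7}$$
For $y\ne y'$, $p(y)$ times the probability that the refresh moves from $y$ to $y'$ is
$$K_\gamma(y,y')=K(y,y')+N_{\rm tr}\,p(y)\kappa(y)\,p(y')\kappa(y').$$
This is symmetric, so refreshes are reversible. Define
$$\mathcal R_{F,\gamma}(\varphi)=\frac12\sum_{y,y'}K_\gamma(y,y')\|\varphi(y)-\varphi(y')\|^2.$$

**Lemma B.1 (Absorption).** For each family $F$ there is $\gamma\in\Gamma$ such that, for all $\varphi:F\to\mathbb R$,
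$$\Big|\sum_yp(y)D_y\varphi(y)\Big|\lesssim\sqrt{\mathcal R_{F,\gamma}(\varphi)}+\lambda\|\varphi\|_\infty.$$

*Proof.* **Choice of $\gamma$.** Take the largest $\gamma\in\Gamma$ with $A(\gamma)\ge1$, or $\gamma=\lambda^2$ if there is none. By (6), $\gamma A(\gamma)$ is a stalling probability. It is therefore at most $1$ and nondecreasing in $\gamma$. This gives $A(\frac12)\le2$ and $A(\gamma)\le2A(2\gamma)$, so our choice has $A\le2$.

We also have
$$\sum_{y:\,|D_y|>\lambda}p(y)\le257A.\tag{8}$$
This is trivial if $A\ge1$. Otherwise $\gamma=\lambda^2$, and each $y$ in the sum has $q_y\ge\gamma/256$. Since $\kappa(y)=q_y(1-H(y^\circ))$, we get $1\le H(y^\circ)+256\kappa(y)/\gamma$. Multiplying by $p(y)$, summing and using (6) proves (8).

**Extension of $\varphi$.** Let $\bar\varphi=\sum_yp(y)\kappa(y)\varphi(y)/(\gamma A)$, and put $\psi=\varphi-\bar\varphi$ on $F$. For $z\in Z_F$, let $\psi(z)$ be the expected value of $\psi$ at the node returned by a probe at $z$, counting a stall as zero. Note that $H$ is the same extension of the constant $1$.

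Write $\nabla_e\chi=\chi(e^+)-\chi(e^-)$. In the rest of this proof, edge sums run over edges with $e^-\in Z_F$. Define
$$\mathcal D(\chi)=\sum_ec_e(\nabla_e\chi)^2+\gamma\sum_{z\in Z_F}m(z)\chi(z)^2.$$
For $\chi\in\{\psi,H\}$, sum by parts. The terms at nodes of $Z_F$ vanish by the one-step equation for the extension. What remains is
$$\mathcal D(\chi)=\sum_yp(y)q_y\chi(y)\big(\chi(y)-\chi(y^\circ)\big)=\frac12\sum_{y,y'}K(y,y')\big(\chi(y)-\chi(y')\big)^2+\sum_yp(y)\kappa(y)\chi(y)^2.$$
For $\chi=\psi$, the last sum equals
$$\frac1{2\gamma A}\sum_{y,y'}p(y)\kappa(y)p(y')\kappa(y')\big(\varphi(y)-\varphi(y')\big)^2.$$
By (6), (7) and $A\le2$,
$$\mathcal D(H)=\gamma A,\qquad A\,\mathcal D(\psi)\le(1+A)\mathcal R_{F,\gamma}(\varphi)\le3\mathcal R_{F,\gamma}(\varphi).\tag{9}$$

**The flow identity.** Every function $\chi$ on $F\cup Z_F$ satisfies
$$\sum_yp(y)D_y\chi(y)=\sum_em(e^+)D_e\nabla_e\chi.\tag{10}$$
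To see this, collect the coefficients on the right. At $z=(I',s)\in Z_F$, the child edges give $m(z)D_{I'}$, and the parent edges give $-m(z)D_{I'}$ by (1). At $z=\langle s_t\rangle$, the coefficient is $-m(z)\mathbb E[D_t\mid s_t]=0$.

Apply (10) to $\chi=\psi H$. Since $\sum_yp(y)D_y=0$, the left side is the quantity to be bounded. Edges with $e^+\in F$ and $|D_e|\le\lambda$ contribute at most $4\lambda\|\varphi\|_\infty$.

On the remaining edges, use (2) and the product rule:
$$m(e^+)|D_e|\le16\sqrt{m(e^+)c_e},\qquad \nabla_e(\psi H)=H(e^+)\nabla_e\psi+\psi(e^-)\nabla_eH.$$
Over these edges, $\sum m(e^+)H(e^+)^2\le259A$, by (8) and because each node has at most two children. Also $\sum m(e^+)\psi(e^-)^2\le\mathcal D(\psi)/\gamma$, by (1). By Cauchy–Schwarz and (9), their contribution is at most a constant times
$$\sqrt{A\,\mathcal D(\psi)}+\sqrt{\mathcal D(\psi)\mathcal D(H)/\gamma}\ \lesssim\ \sqrt{\mathcal R_{F,\gamma}(\varphi)}.\qquad∎$$

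### B.2 Cost of an excursion

We return to unnormalized masses. Let $\mathsf P$ be the substochastic transition matrix of the excursion. It is reversible with respect to $m$.

Let $h(x)$ be the probability that the walk from $x$ ends by leaving a top node upward. The starting law is $m$ restricted to the top nodes, and each step at a top node leaves upward with probability $1/8$. Reversibility therefore gives
$$\mathbb E\,\#\{k:X_k=x\}=8m(x)h(x).\tag{11}$$

Let $q(x)$ be the probability that one step from $x$ moves to another node or leaves upward. Termination has probability $\lambda^2$ per step, and stalling has probability at least $\lambda^2$. Hence $h(x)$ and every probe probability $H(x)$ are at most $\min\{1,q(x)/\lambda^2\}$. We claim that
$$\mathcal M:=\sum_xm(x)\min\{1,q(x)/\lambda^2\}\lesssim\ell C_\lambda.\tag{12}$$

A refresh can move only if its first coin lands heads. By Lemma 3.4, away from the top nodes, $q(x)$ is at most a constant times

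- $\eta+D_{I_1}^2+D_{I_2}^2$, at a node with $|I|\ge2$;
- $\eta+D_t^2$, at a unit node;
- $\eta+\sigma_t^2$, at $\langle s_t\rangle$.

The top nodes and the $\eta$ terms contribute $O(1+T\eta/\lambda^2)=O(1)$ to $\mathcal M$. For any $I$, orthogonality of martingale differences gives
$$\mathbb E\min\Big\{1,\frac{D_I^2}{\lambda^2}\Big\}\le\Pr(\exists t\in I:\sigma_t>\lambda)+\frac1{\lambda^2}\mathbb E\Big(\sum_{t\in I}D_t\mathbf 1\{\sigma_t\le\lambda\}\Big)^2\le\sum_{t\in I}\mathbb E\min\Big\{1,\frac{\sigma_t^2}{\lambda^2}\Big\}.$$
Each turn lies in at most $\ell$ dyadic intervals, so (12) follows.

By (11), the excursion takes at most $8\mathcal M$ steps in expectation. By (7) and Wald's identity, the expected number of steps in a refresh from $y$ with parameter $\gamma$ is at most
$$1+\kappa(y)/\gamma+\kappa(y)N_{\rm tr}(1+A)\le1+3\kappa(y)/\gamma.$$
The expected number of refreshes from $y$ is $m(y)h(y)\le m(y)$. By (6), the expected number of steps in all refreshes is at most
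$$\mathcal M+3\sum_Fm(F)\max_\gamma A_F(\gamma)\le(1+3\ell)\mathcal M.$$
The last inequality holds because each node lies in at most $\ell$ of the sets $Z_F$. Each step uses $O(\ell^2)$ rollouts in conditional expectation. The expected total is $O(\ell^4C_\lambda)$.

### B.3 The energy inequality

For vector-valued functions on nodes, write $\langle\chi,\varphi\rangle=\sum_xm(x)\,\chi(x)\cdot\varphi(x)$ and $\|\varphi\|_\infty=\max_x\|\varphi(x)\|$. Define
$$\mathcal E(\varphi)=\sum_ec_e\|\nabla_e\varphi\|^2+\frac18\sum_{x\text{ top}}m(x)\|\varphi(x)\|^2+\frac1{8|\Gamma|}\sum_{F,\gamma}m(F)\mathcal R_{F,\gamma}(\varphi).$$
By reversibility,
$$\langle\varphi,(\mathrm{Id}-\mathsf P)\varphi\rangle=\mathcal E(\varphi)+\lambda^2\langle\varphi,\varphi\rangle.\tag{13}$$
Let $f=D_tu_t$ at unit nodes and $f=0$ elsewhere. Then $\sum_xm(x)f(x)=g$, and $\hat f_k$ has conditional mean $f(X_k)$.

**Lemma B.2.** There are $\Lambda\lesssim\ell\sqrt{C_\lambda}$ and $\beta\lesssim\ell\lambda C_\lambda$ such that, for all $\varphi$,
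$$\langle f,\varphi\rangle\le\Lambda\sqrt{\mathcal E(\varphi)}+\beta\|\varphi\|_\infty.$$

*Proof.* Draw one on-policy episode. For each dyadic $I=[l,r)$, put
$$\varphi_I=\varphi(I,s_r),\qquad U_I=\sum_{t\in I}u_t\mathbf 1\{\sigma_t>\lambda\},\qquad \Psi_I=\mathbb E[D_I\,U_I\cdot\varphi_I].$$
Both $\mathbb E\|U_I\|$ and $\mathbb E\|U_I\|^2$ are at most $\sum_{t\in I}\Pr(\sigma_t>\lambda)$. Their sums over $I$ are therefore at most $\ell C_\lambda$.

Turns with $\sigma_t\le\lambda$ contribute at most $\lambda C_\lambda\|\varphi\|_\infty$ to $\langle f,\varphi\rangle$. The other turns contribute
$$\sum_t\Psi_{[t,t+1)}=\Psi_{[0,T)}+\sum_{|I|\ge2}(\Psi_{I_1}+\Psi_{I_2}-\Psi_I).$$
The first term on the right is at most $\sqrt{8C_\lambda\mathcal E(\varphi)}$. Since $\mathbb E[U_{I_2}\mid s_{\rm mid}]=0$, we have $\Psi_{I_1}=\mathbb E[D_{I_1}U_I\cdot\varphi_{I_1}]$. Hence
$$\Psi_{I_1}+\Psi_{I_2}-\Psi_I=\mathbb E[D_{I_1}U_I\cdot(\varphi_{I_1}-\varphi_I)]+\mathbb E[D_{I_2}U_{I_2}\cdot(\varphi_{I_2}-\varphi_I)]-\mathbb E[D_{I_2}U_{I_1}\cdot\varphi_I].$$
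By (2) and Cauchy–Schwarz, the first two terms sum over $I$ to $O(\sqrt{\ell C_\lambda\mathcal E(\varphi)})$.

For the third term, condition on $s_{\rm mid}$. This fixes a family $F$ and the vector $U_F:=U_{I_1}$. Apply Lemma B.1 to the scalar function $U_F\cdot\varphi$, and call the resulting parameter $\gamma_F$. The sum over $I$ is at most a constant times
$$\sum_Fm(F)\|U_F\|\Big(\sqrt{\mathcal R_{F,\gamma_F}(\varphi)}+\lambda\|\varphi\|_\infty\Big)\le\sqrt{\ell C_\lambda\cdot8|\Gamma|\,\mathcal E(\varphi)}+\ell\lambda C_\lambda\|\varphi\|_\infty.$$
Since $|\Gamma|\le2\ell$, the lemma follows. ∎

### B.4 Proof of Proposition 3.5

The cost was bounded in Appendix B.2.

A seminorm on a finite-dimensional space is the support function of its dual ball, and support functions add under sums of convex sets. Lemma B.2 therefore gives a decomposition $f=f_1+f_2$ with
$$\langle f_1,\varphi\rangle\le\Lambda\sqrt{\mathcal E(\varphi)}\quad\text{for all }\varphi,\qquad \sum_xm(x)\|f_2(x)\|\le\beta.$$
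Define
$$Y_2=\frac18\sum_kf_2(X_k),\qquad Y_1=Y-Y_2,\qquad \xi=Y_1-\mathbb EY_1,\qquad \zeta=Y-g-\xi.$$

**Variance.** Let $\varphi=(\mathrm{Id}-\mathsf P)^{-1}f_1$ and $\bar{\mathcal E}=\langle f_1,\varphi\rangle$. By (13), $\mathcal E(\varphi)\le\bar{\mathcal E}\le\Lambda\sqrt{\mathcal E(\varphi)}$. Hence $\bar{\mathcal E}\le\Lambda^2$.

Set $\varphi=0$ once the excursion has ended. Then
$$\sum_kf_1(X_k)=\varphi(X_0)+\sum_k\big(\varphi(X_{k+1})-\mathsf P\varphi(X_k)\big),$$
and the last sum consists of martingale differences. By (11), the second moment of the left side is at most
$$\sum_{x\text{ top}}m(x)\|\varphi(x)\|^2+8\sum_xm(x)\,\mathbb E_x\|\varphi(X_1)-\varphi(x)\|^2\le8\bar{\mathcal E}+16\bar{\mathcal E}.$$
The martingale $\sum_k(\hat f_k-f(X_k))$ has second moment at most $8\mathcal M$, because $\|\hat f_k\|\le1$. These two sums add up to $8Y_1$. Thus
$$\mathbb E\|\xi\|^2\lesssim\Lambda^2+\mathcal M\lesssim\ell^2C_\lambda.$$

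**Remainder.** By (11), $\mathbb E\|Y_2\|\le\beta$ and $\mathbb EY_1=\sum_xm(x)h(x)f_1(x)$. Therefore
$$\zeta=Y_2-\sum_xm(x)f_2(x)-\sum_xm(x)(1-h(x))f_1(x).$$
The function $1-h$ is the probability of ending by termination, so $(\mathrm{Id}-\mathsf P)(1-h)=\lambda^2$. By (13),
$$\mathcal E(1-h)=\lambda^2\sum_xm(x)h(x)(1-h(x))\le\lambda^2\mathcal M.$$
Testing $f_1$ against $1-h$ times a unit vector bounds the last term of $\zeta$ by $\Lambda\lambda\sqrt{\mathcal M}$. Hence
$$\mathbb E\|\zeta\|\le2\beta+\Lambda\lambda\sqrt{\mathcal M}\lesssim\ell^2\lambda C_\lambda.\qquad∎$$

## Appendix C. Upper bounds

Take $\lambda$ as in Corollary 3.6, so that $\ell\asymp\log(2nT)$. Let $n_1\asymp\ell^4C_\lambda$ bound the expected cost of an excursion, and put $k_0=\lfloor n/(30n_1)\rfloor$.

### C.1 Proof of Corollary 3.6

Consider an infinite sequence of independent excursions, and suppose first that $k_0\ge1$. By Markov's inequality, the first $k_0$ finish within the budget with probability at least $29/30$.

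Running averages of i.i.d. variables form a reverse martingale. By Doob's maximal inequality, each of the following bounds holds with probability at least $29/30$:
$$\sup_{k\ge k_0}\Big\|\frac1k\sum_{i\le k}\xi_i\Big\|^2\le\frac{30\,\mathbb E\|\xi\|^2}{k_0},\qquad \sup_{k\ge1}\frac1k\sum_{i\le k}\|\zeta_i\|\le30\,\mathbb E\|\zeta\|.$$
On the intersection of the three events, the error is $O(\ell^3C_\lambda/\sqrt n)$, however many excursions were completed.

If $k_0=0$, then $\ell\sqrt{C_\lambda}\lesssim\ell^3C_\lambda/\sqrt n$. The two maximal inequalities, started at $k=1$, cover any nonempty average. The output $0$ is covered by $\|g\|\le\|\mathbb E[R\,U_{[0,T)}]\|+\lambda C_\lambda\le\sqrt{C_\lambda}+\lambda C_\lambda$. ∎

### C.2 Upper bounds in Theorem 3.1

The estimator $R\sum_tu_t$ is unbiased and has second moment at most $T$.

A perfect-critic learner can drop the turns at which $Q^{\pi_\theta}(s_t,\cdot)$ is constant on the policy's support. This mask is determined by $s_t$ and retains only critical turns. The masked estimator is unbiased and has second moment at most $C$. In particular, $\|g\|^2\le C$.

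Averaging $n$ episodes and applying Chebyshev's inequality proves the upper bounds in parts 1 and 2. For part 3, use the better of part 2 and Corollary 3.6, with $C_\lambda\le1+C$. ∎

### C.3 Upper bounds in Theorem 3.2

Define $n_1$ and $k_0$ with $1+C$ in place of $C_\lambda$. We prove the bound $O(\ell^3C/\sqrt n)$. It is trivial if $k_0=0$, since $J\in[0,1]$.

Otherwise, start from $\theta_1=0$ and take $k_0$ steps $\theta_{k+1}=\Pi(\theta_k+\alpha Y_k)$. Here $\Pi$ is the projection onto the unit ball, and $Y_k=g_k+\xi_k+\zeta_k$ is a fresh excursion at $\theta_k$. Let $\theta^*$ maximize $J$. Projection is nonexpansive and the ball has diameter $2$, so
$$\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k+\alpha(g_k+\xi_k)-\theta^*\|^2+4\alpha\|\zeta_k\|.$$

Let $v\asymp\ell^2C$ bound $\mathbb E\|g_k+\xi_k\|^2$, and take $\alpha=(k_0v)^{-1/2}$. Expand the square, take expectations and sum over $k$. By concavity, the average $\hat\theta$ of $\theta_1,\dots,\theta_{k_0}$ satisfies
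$$\mathbb E[J(\theta^*)-J(\hat\theta)]\le\frac1{k_0}\sum_k\mathbb E[g_k\cdot(\theta^*-\theta_k)]\lesssim\sqrt{v/k_0}+\ell^2\lambda C\lesssim\frac{\ell^3C}{\sqrt n}.$$
By Markov's inequality, the run exceeds its budget with probability at most $1/30$, in which case it stops and outputs $0$. The suboptimality of the full run exceeds $30$ times its mean with probability at most $1/30$. The bound therefore holds with probability at least $0.9$.

The same argument applies to the two unbiased estimators of Appendix C.2, with $n$ steps and $v=T$ or $v=C$. It gives the bounds $O(\sqrt{T/n})$ and $O(\sqrt{C/n})$. ∎
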